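# The Orlicz Exponent Determines the Error of Random Fourier Features on Tasks with Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) are used to solve optimization problems that involve the values and derivatives of a function in a reproducing kernel Hilbert space. The existing uniform guarantees control entries of the Gram matrix, and they lose a square root when transferred to these problems. We determine the error of RFFs on the problems themselves, simultaneously over all data sets in a domain $S\subset\mathbb R^d$ and all Lipschitz losses.

Consider a polynomially decaying kernel and $M$ frequencies, and put $\epsilon^2=d[\log(2+|S|)+\log^6M]/M$, where $|S|$ is the diameter. Without derivatives, the error is at most a universal constant times $\epsilon$. With derivatives up to order $n$, it is governed by the largest $\epsilon^2$-fraction of the frequencies. Matching lower bounds hold on cubes of side at least $\exp(\log^6M)$. Consequently, for $n\ge1$ the rate $\epsilon\log^{n/\alpha}(1/\epsilon)$ holds *if and only if* the spectral measure has a finite $\alpha$-exponential Orlicz norm. We also show that the decay assumption cannot be dropped.

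**Keywords:** random Fourier features, kernel derivative, $\alpha$-exponential Orlicz norm, quadratic empirical processes, trigonometric sums

## 1. Introduction

Many kernel methods solve a problem of the form

$$\min_{f\in\mathcal H_k}\ l\Big(\{\partial^{\mathbf p}f(x_i)\}_{i\in[N],\,\mathbf p\in D_i},\ \|f\|^2_{\mathcal H_k}\Big),\tag{1}$$

where $\mathcal H_k$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$ and the $D_i$ are sets of multi-indices. Examples are Hermite learning (Zhou, 2008) and density estimation in kernel exponential families (Sriperumbudur et al., 2017). For a shift-invariant kernel, the RFF method (Rahimi and Recht, 2007) replaces $\mathcal H_k$ by a linear model built from $M$ frequencies drawn from the spectral measure.

We ask how much this replacement changes (1) in the worst case over the data and the loss. A bound of this kind lets one draw of frequencies serve every later task, including tasks whose data depend on the frequencies. The closest earlier results are the following.

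- **Gram matrix entries.** Sriperumbudur and Szabó (2015) proved that kernel values are approximated on $S$ at rate $\sqrt{\log|S|/M}$. Consistency therefore survives up to $|S|=e^{o(M)}$, which is optimal (Csörgő and Totik, 1983). Szabó and Sriperumbudur (2019) treated derivatives under a Bernstein condition. Chamakh, Gobet and Szabó (2020) covered every order under the $\alpha$-exponential Orlicz condition, with a rate that does not depend on $\alpha$. These bounds yield only the square root of that rate for (1).

- **Fixed data.** Guarantees for a data set or input distribution fixed before the frequencies are drawn were given by Rahimi and Recht (2008), Bach (2017), Rudi and Rosasco (2017) and Avron et al. (2017).

- **Restricted isometries.** Our question is dual to a quadratic empirical process indexed by an $\ell_1$-ball. For bounded orthonormal systems, such processes were studied by Rudelson and Vershynin (2008), Haviv and Regev (2017) and Burstein, Iosevich and Krause (2026). The last of these leaves one additional logarithm, which is unavoidable for the Walsh system (Błasiok et al., 2019). In our setting the functions are neither orthogonal nor bounded, and we need a purely additive error with constants independent of $d$.

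We obtain two-sided bounds for (1), summarized in Table 1. They show that the Orlicz exponent, which is absent from the entrywise rate, determines the rate for the tasks.

| Reference | Assumption | Derivative order | Error in (1) |
|---|---|---|---|
| Sriperumbudur and Szabó (2015) | second moment | $n=0$ | $O(\epsilon^{1/2})$ |
| Chamakh et al. (2020) | $\alpha$-Orlicz | any $n$ | $O(\epsilon^{1/2})$ |
| This paper | some moment, decay | $n=0$ | $\Theta(\epsilon)$ |
| This paper | $\alpha$-Orlicz, decay | any $n$ | $O(\epsilon\log^{n/\alpha}(1/\epsilon))$, sharp |

*Table 1: Guarantees uniform over tasks, for a fixed kernel and cubes with $\log|S|\ge\log^6M$, where $\epsilon\asymp\sqrt{\log|S|/M}$. The first two rows follow from the entrywise bounds.*

The proof splits a trigonometric sum into layers according to the linear relations among its points. A layer with many relations has a short description. This way of counting is related to that of Green (2005). A layer with few relations has light tails, by the moment inequality in Section 4(iii). That inequality strengthens one of Rudin (1960), and can be viewed as an analytic form of Freiman's lemma; see Mudgal, Schildkraut and Zakharov (2026) for a different one. The two effects balance, so the layers can be summed without a logarithmic loss.

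Section 2 formulates the problem, Section 3 states the results, and Section 4 collects the tools. Proofs are in Section 5.

## 2. Problem Formulation

**Notations:** We write $[N]=\{1,\dots,N\}$, $x\vee y=\max(x,y)$ and $(x)_+=x\vee0$. For $\mathbf p\in\mathbb N^d$, let $|\mathbf p|=\sum_ip_i$ and $\omega^{\mathbf p}=\prod_i\omega_i^{p_i}$. The Euclidean diameter of $S$ is $|S|$, and the cardinality of $E$ is $\#E$. We use $\nu f=\int f\,\mathrm d\nu$ and $e_x(\omega)=e^{\mathrm i\omega^\top x}$. The letter $C$ denotes a universal constant that may change from line to line. A measure $\Lambda$ is *$\alpha$-exponential Orlicz* if $\int e^{c\|\omega\|_2^\alpha}\,\mathrm d\Lambda<\infty$ for some $c>0$.

Let $k(x,y)=k_0(x-y)=\Lambda e_{x-y}$, where $\Lambda$ is a symmetric probability measure on $\mathbb R^d$. Draw $\omega_1,\dots,\omega_M$ independently from $\Lambda$, and let $\Lambda_M$ be their empirical measure. The norms of $L^2(\Lambda)$ and $L^2(\Lambda_M)$ are $\|\cdot\|$ and $\|\cdot\|_M$. The RFF model is

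$$\hat f_{\mathbf w}(x)=\langle\mathbf w,\lambda(x)\rangle,\qquad\lambda(x)=M^{-1/2}\big[(\cos\omega_m^\top x)_{m\in[M]};(\sin\omega_m^\top x)_{m\in[M]}\big].$$

Fix $n\in\mathbb N$, assume that $\Lambda$ has $2n$ finite moments, and let $S$ be non-empty and compact. Our target quantity $\Delta_n(S)$ is the Hausdorff distance between the unit balls $\{f:\|f\|_{\mathcal H_k}\le1\}$ and $\{\hat f_{\mathbf w}:\|\mathbf w\|_2\le1\}$ in the seminorm

$$\|f\|_{n,S}=\max_{|\mathbf p|\le n}\ \sup_{x\in S}|\partial^{\mathbf p}f(x)|.$$

A *task* is an instance of (1) with all $x_i\in S$ and all $|\mathbf p|\le n$, whose loss is 1-Lipschitz in its first argument for the maximum norm and non-decreasing in its second. Let $\mathrm{val}_r$ be its infimum over $\|f\|_{\mathcal H_k}\le r$. Let $\widehat{\mathrm{val}}_r$ be the same infimum with $f$ and $\|f\|_{\mathcal H_k}$ replaced by $\hat f_{\mathbf w}$ and $\|\mathbf w\|_2$.

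For a finitely supported real family $\mathbf a=(a_{x,\mathbf p})_{x\in S,|\mathbf p|\le n}$, put $h_{\mathbf a}(\omega)=\sum a_{x,\mathbf p}(\mathrm i\omega)^{\mathbf p}e_x(\omega)$.

**Lemma 1 (Equivalent forms)**

$$\Delta_n(S)=\sup_{\text{tasks},\ r>0}\frac{|\widehat{\mathrm{val}}_r-\mathrm{val}_r|}{r}=\sup_{\|\mathbf a\|_1\le1}\big|\,\|h_{\mathbf a}\|_M-\|h_{\mathbf a}\|\,\big|.\tag{2}$$

Here $\|h_{\mathbf a}\|^2$ is the quadratic form of the Gram matrix of kernel derivatives, and $\|h_{\mathbf a}\|_M^2$ is that of its RFF estimate. An entrywise error $\delta$ therefore gives $\Delta_n(S)\le\sqrt\delta$.

## 3. Main Result

We assume that the following hold for some $\kappa\in(0,1]$ and $C_k\ge1$.

1. **Moment:** $\int\|\omega\|_1^{2n+\kappa}\,\mathrm d\Lambda\le C_k$.
2. **Decay:** $|k_0(z)|\le C_k\|z\|_\infty^{-\kappa}$ for all $z\neq0$.

These cover the Gaussian and inverse multiquadric kernels, the Matérn kernels of smoothness greater than $n$, and tensor products of these. Define

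$$\epsilon=\sqrt{\frac{d\,[\log(2+|S|)+\log^6M]}{M}}.$$

For a probability measure $\nu$ on $\mathbb R^d$, define the coordinate quantiles and the tail functional

$$Q_{i,\nu}(u)=\inf\{t\ge1:\nu(|\omega_i|>t)\le u\},\qquad\mathcal T_n(\nu,\epsilon)=\max_{i\in[d]}\Big(\int_0^{\epsilon^2}Q_{i,\nu}(u)^{2n}\,\mathrm du\Big)^{1/2}.$$

In particular, $\mathcal T_0(\nu,\epsilon)=\epsilon$.

**Theorem 2 (Error of RFFs over all tasks)** *Under Assumptions 1–2 there is $M_0=M_0(C_k,\kappa,n)$ such that the following hold whenever $M\ge M_0$ and $\epsilon\le1$.*

*(a) With probability at least $1-M^{-2}$,*

$$\Delta_n(S)\le C(n+1)\big[\mathcal T_n(\Lambda_M,\epsilon)+\mathcal T_n(\Lambda,\epsilon)\big].$$

*(b) If $S=[0,R]^d$ and $\log R\ge\log^6M$, then for every choice of $\omega_1,\dots,\omega_M$,*

$$\Delta_n(S)\ge\tfrac1{20}\,\mathcal T_n(\Lambda_M,\epsilon).$$

**Remark 3**

(i) ***The two bounds match.*** The population term is dominated by the empirical term in mean square. More precisely (Section 5.6),

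$$\tfrac18\,\mathcal T_n(\Lambda,\epsilon)^2\le\mathbb E\,\mathcal T_n(\Lambda_M,\epsilon)^2\le2d\,\mathcal T_n(\Lambda,\epsilon)^2.\tag{3}$$

Moreover, with probability at least $1-e^{-M\epsilon^2/4}$,

$$\mathcal T_n(\Lambda_M,\epsilon)\ge\epsilon\max_iQ_{i,\Lambda}(2\epsilon^2)^n.\tag{4}$$

(ii) ***Function values.*** On the cubes in (b), $\Delta_0(S)\asymp\sqrt{d\log R/M}$ with universal constants. Since (b) holds for all frequencies, no deterministic or dependent choice of equally weighted frequencies improves this order.

(iii) ***Small domains.*** Part (a) also covers $\log|S|<\log^6M$, but we do not claim that it is sharp there.

**Corollary 4 (The Orlicz condition is necessary and sufficient)** *Let $n\ge1$ and $\alpha>0$, and suppose Assumptions 1–2 hold. The following are equivalent.*

*(a) $\Lambda$ is $\alpha$-exponential Orlicz.*

*(b) For every sequence of compact sets with $\log(2+|S_M|)=o(M)$, and the corresponding $\epsilon_M$,*

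$$\Delta_n(S_M)=O_{a.s.}\big(\epsilon_M\log^{n/\alpha}(1/\epsilon_M)\big).$$

Theorem 2, (3) and (4) give the exact rates in Table 2.

| Kernel | Spectral tail | Order of $\Delta_n(S)$ |
|---|---|---|
| Gaussian | $e^{-\Theta(t^2)}$ | $\epsilon\log^{n/2}(1/\epsilon)$ |
| inverse multiquadric | $e^{-\Theta(t)}$ | $\epsilon\log^{n}(1/\epsilon)$ |
| generalized Gaussian spectrum | $e^{-\Theta(t^\alpha)}$ | $\epsilon\log^{n/\alpha}(1/\epsilon)$ |
| Matérn, smoothness $s>n$ | $\Theta(t^{-2s})$ | $\epsilon^{1-n/s}$ |

*Table 2: Exact orders in probability for a fixed kernel, on the cubes of Theorem 2(b), as $\epsilon\to0$.*

The entrywise rate needs no decay of the kernel. The rate for tasks does.

**Proposition 5 (Decay cannot be dropped)** *There are a kernel on $\mathbb R$ with compactly supported spectral measure and, along a sequence $M\to\infty$, intervals $S_M$ with $\epsilon_M\to0$, such that with probability tending to one*

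$$\Delta_0(S_M)\ge\frac{\epsilon_M}{C}\sqrt{\frac{\log M}{\log\log M}}.$$

## 4. Properties of Trigonometric Sums

From now on $q=20\lceil\log M\rceil$, and $M$ exceeds a universal constant. For a finite set $\mathcal X\subset\mathbb R^d$, let

$$\mathcal F(\mathcal X)=\Big\{\sum_{x\in\mathcal X}c_xe_x:\ c_x\in\mathbb C,\ \sum_x|c_x|\le1\Big\}.$$

The *atoms* of $\mathcal X$ are $0$ and the functions $2\zeta e_x$ with $x\in\mathcal X$ and $\zeta\in\{\pm1,\pm\mathrm i\}$.

**(i) Sparsification.** Let $f\in\mathcal F(\mathcal X)$, let $\nu$ be a probability measure, and let $s\ge32q/\tau^2$ be an integer. Some average $\tilde f$ of $s$ atoms satisfies $(\Lambda+\nu)(|f-\tilde f|>\tau)\le8M^{-40}$.

**(ii) Short relations.** For finite $B\subset\mathbb Z^d$, let $\langle B\rangle$ be the set of points $z+\sum_{b\in B}v_bb$ with integer vectors $\|v\|_1\le4q$ and $\|z\|_\infty\le2q$. Let $w\ge0$ be a finitely supported weight on $\mathbb Z^d$ of total mass at most 1, and let $0<\beta\le1/q$. If $w(\langle B\rangle)\le\beta\,\#B$ for all $B\subset\operatorname{supp}w$, then

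$$\sum_{\|a_1+\dots+a_q-a_{q+1}-\dots-a_{2q}\|_\infty\le q}w(a_1)\cdots w(a_{2q})\le(Cq\beta)^q.$$

**(iii) Moments from linear independence.** Let $(v_a)$ be a finite family in $\mathbb Z^r\setminus\{0\}$, with repetitions allowed. Suppose weights $w_a>0$ satisfy

$$\sum_{v_a\in H}w_a\le b\dim H\quad\text{for every subspace }H\subset\mathbb R^r.$$

Let $g(t)=\sum_ac_ae^{\mathrm iv_a^\top t}$ with $|c_a|\le w_a$, and put $u^2=b\sum_aw_a$. For the uniform probability measure on $[0,2\pi]^r$ and every integer $p\ge1$,

$$\int|g|^2\le2u^2,\qquad\int|g|^{2p}\le(8pu^2)^{p-1}\int|g|^2.$$

**(iv) Products.** Let $D,H$ be fixed bounded real functions, and let $u,x>0$ and $\lambda\in\mathbb R$. With probability at least $1-e^{-x}$,

$$\lambda(\Lambda_M-\Lambda)(DH)\le\lambda^2u^2\big(\Lambda_MH^2+2\Lambda[H^2e^{D^2/u^2}]\big)+x/M.$$

**(v) Rare large values.** Suppose $2\le\#\mathcal X\le e^{M^{3/2}}$. With probability at least $1-M^{-3}$, every $f\in\mathcal F(\mathcal X)$ and $t\ge1/M$ with $\Lambda(|f|>t)\le M^{-20}$ satisfy

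$$\|f\mathbb 1_{|f|>8t}\|_M^2\le C\log(\#\mathcal X)/M.$$

Property (i) is Maurey's lemma (Pisier, 1981). Property (ii) follows the sampling argument of Bateman and Katz (2012) and Bloom (2016). The proof of (iii) combines the radially isotropic position of Barthe (1998) and Forster (2002) with a square-function argument in the spirit of Chang, Wilson and Wolff (1985). Property (iv) is a self-normalized bound of the type in Delyon (2009). Property (v) combines sample compression (Littlestone and Warmuth, 1986) with entropic descent, which Burstein et al. (2026) used for restricted isometries. All five are proved in Section 5.8.

## 5. Proofs

### 5.1 Proof of Lemma 1

By Theorem 7, the functional $f\mapsto\sum a_{x,\mathbf p}\partial^{\mathbf p}f(x)$ has supremum $\|h_{\mathbf a}\|$ on the RKHS unit ball. Its supremum on the RFF unit ball is $\|h_{\mathbf a}\|_M$.

For finite $S$, the equality of the outer terms in (2) is thus the support-function formula for the Hausdorff distance of compact convex sets. For general $S$ it follows by the finite intersection property, because both balls are weakly compact.

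A function of norm $\rho\le r$ in either model is within $\rho\Delta_n(S)$ of a function of norm at most $\rho$ in the other. Hence the middle term is at most $\Delta_n(S)$. Linear losses give the reverse inequality. ∎

### 5.2 Decomposition into Layers

Put $L=M\epsilon^2\le M$, so that $d\le M$ and $dq^6\le CL$. Let $W=e^{q^3}$ and $J=\lceil\log_4M\rceil$. For $M\ge M_0$,

$$\eta:=4C_kW^{-\kappa}+2d/W\le M^{-10q}.$$

Let $\mathcal X$ consist of the points of $W^{-1}\mathbb Z^d$ within maximum-norm distance 1 of $S$. Then $\log\#\mathcal X\le CL$.

**Lemma 6** *For $0\le j\le J$ and integers $r\ge4^j/q$, there are non-random families $\mathcal U_{j,r}$ of subsets of $\mathcal X$, with*

$$\#\mathcal U_{j,r}\le e^{CrL},\qquad\#U\le e^{Cdq^3}\quad(U\in\mathcal U_{j,r}),$$

*that have the following property. Every $f\in\mathcal F(\mathcal X)$ admits subsums $0=F_{-1},F_0,\dots,F_{J+1}=f$, integers $r_0\le\dots\le r_{J+1}$, and a set $\mathcal N$ with $\Lambda(\mathcal N)\le M^{-20}$, such that, writing*

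$$\gamma_j=4^{-j}r_j,\qquad u_j=4^{-j}\sqrt{r_j},\qquad\sigma=\|f\|+1/M,$$

*we have, for $0\le j\le J+1$ and universal $C_1,C_2\ge1$:*

*(a) $r_j\ge4^j/q$, $\ \sum_j\gamma_j\le4$, $\ (F_j-F_{j-1})/\gamma_j\in\mathcal F(\mathcal X)$, and $\|F_j\|\le\sigma$;*

*(b) if $j\le J$, then $F_j\in\mathcal F(U)$ for some $U\in\mathcal U_{j,r_j}$;*

*(c) $|F_j-F_{j-1}|\le C_1\sqrt q\,u_j$ outside $\mathcal N$;*

*(d) $\Lambda\big[\mathbb 1_{\mathcal N^c}(|F_j|+|F_{j-1}|)^2\exp\big(|F_j-F_{j-1}|^2/(C_2u_j^2)\big)\big]\le C\sigma^2$.*

The proof takes four steps.

#### 5.2.1 Cells

Partition $\mathbb R^d$ into the cells $W^2(a+s+[0,1)^d)$, $a\in\mathbb Z^d$. By averaging over $s\in[0,1)^d$, we can choose the shift so that the points within distance $W$ of a cell boundary carry coefficient mass at most $2d/W$.

Let $f_a$ be the part of $f$ in cell $a$, let $w(a)$ be the $\ell_1$-norm of its coefficients, and let $A=\operatorname{supp}w$. For $E\subset A$, put $f_E=\sum_{a\in E}f_a$. Assumption 2 gives $|\Lambda[f_E\overline{f_{A\setminus E}}]|\le\eta$. Hence

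$$\|f_E\|\le\sigma\quad\text{for all }E\subset A.\tag{5}$$

For $p\le q$, the same assumption gives

$$\big|\Lambda[f_{a_1}\cdots f_{a_p}\overline{f_{a_{p+1}}\cdots f_{a_{2p}}}]\big|\le\eta\prod_iw(a_i)\quad\text{if }\Big\|\sum_{i\le p}a_i-\sum_{i>p}a_i\Big\|_\infty>q.\tag{6}$$

Indeed, the shift cancels, and the corresponding signed sum of points has maximum norm at least $W^2$.

#### 5.2.2 Two nested sequences

Start with $B_{-1}=\emptyset$. For $0\le j\le J$, put $\beta_j=4^{-j}q^{-2}$, and choose $B_j$ to maximize $w(\langle B\rangle)-\beta_j\#B$ over $B_{j-1}\subset B\subset A$. Then $\#B_j\le\#B_{j-1}+1/\beta_j$, so $\#B_j\le2\cdot4^jq^2$.

Let $A_j=A\cap\langle B_j\rangle$. By maximality, the restriction of $w$ to $A\setminus A_j$ satisfies the hypothesis of Section 4(ii) with $\beta=\beta_j$. Together with (6), this gives

$$\Lambda|f_E|^{2q}\le(C4^{-j}/q)^q\quad\text{for all }E\subset A\setminus A_j.\tag{7}$$

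Regard the spaces $\mathbb R^{B_j}$ as nested, and put $\varphi(v)=\sum_bv_bb$. At the first level at which $a\in A_j$, fix $v(a)\in\mathbb Z^{B_j}$ with

$$\|v(a)\|_1\le4q,\qquad\|a-\varphi(v(a))\|_\infty\le2q.$$

Let $K_j$ be the span of all $v\in\mathbb Z^{B_j}$ with $\|v\|_1\le8q^2$ and $\|\varphi(v)\|_\infty\le5q^2$. For $p\le q$ and $a_1,\dots,a_{2p}\in A_j$, the triangle inequality shows that

$$\sum_{i\le p}v(a_i)-\sum_{i>p}v(a_i)\notin K_j\quad\Longrightarrow\quad\text{the condition in (6) holds.}\tag{8}$$

For the second sequence, start with $V_{-1}=\{0\}$ and $E_{-1}=\emptyset$. Choose $Y_j\subset A_j$ to maximize $w(E_j)-4^{-j}\#Y_j$, where

$$V_j=V_{j-1}+K_j+\operatorname{span}v(Y_j),\qquad E_j=\{a\in A_j:v(a)\in V_j\}.$$

The sets $E_j$ increase. Put $E_{J+1}=A$, $F_j=f_{E_j}$ and $w_j=w(E_j\setminus E_{j-1})$. Comparing $Y_j$ with the empty set gives $\#Y_j\le4^jw_j$. Comparing it with $Y_j\cup Y$ gives

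$$w\{a\in A_j\setminus E_j:v(a)\in V_j+\operatorname{span}v(Y)\}\le4^{-j}\#Y\quad\text{for all }Y\subset A_j.\tag{9}$$

Define

$$r_j=\Big\lceil 4^j/q+\sum_{i\le j}4^iw_i\Big\rceil.$$

Then $\gamma_j\ge w_j$ and $\sum_j\gamma_j\le\frac43+\frac{J+2}q+\frac43\le4$. With (5), this proves (a).

#### 5.2.3 Counting

Identify $B_j$ with $[\#B_j]$, noting that $\#B_j\le M^2$. The space $V_j$ is spanned by at most $\#B_j$ generators of $K_j$ and at most $r_j$ vectors $v(a)$. Each of these integer vectors has $\ell_1$-norm at most $8q^2$, so it can be chosen in at most $e^{Cq^3}$ ways.

The value of $\varphi$ has at most $(10q^2+1)^d$ possibilities on a generator of $K_j$, and at most $e^{CL}$ on a vector $v(a)$. These values determine $\varphi$ on $V_j$ by linearity. Since $4^j\le qr_j$, the logarithm of the number of possible pairs $(V_j,\varphi|_{V_j})$ is at most

$$C4^jq^2(q^3+dq)+Cr_jL\le Cr_jL.$$

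Such a pair determines the set

$$\{\varphi(v)+z:\ v\in V_j\cap\mathbb Z^{B_j},\ \|v\|_1\le4q,\ z\in\mathbb Z^d,\ \|z\|_\infty\le2q\}\supset E_j,$$

which has at most $e^{Cdq^2}$ elements. Let $U$ contain the $x\in\mathcal X$ with $\|x-W^2a\|_\infty\le2W^2$ for some $a$ in this set. Then $U$ does not depend on the shift, $\#U\le e^{Cdq^3}$, and $F_j\in\mathcal F(U)$. Taking $\mathcal U_{j,r}$ to be all sets that arise with $r_j=r$ proves (b).

#### 5.2.4 Moments

For $j=0$, both (c) and (d) follow from $|F_0|\le1\le u_0$ and (5). For $j\ge1$, write $F_j-F_{j-1}=g+g'$, where

$$g=f_G,\qquad G=(E_j\cap A_{j-1})\setminus E_{j-1},\qquad g'=f_{E_j\setminus A_{j-1}}.$$

Since $u_j^2\ge4^{-j}/q$, inequality (7) gives $\Lambda|g'|^{2q}\le(Cu_j^2)^q$.

Suppose $G$ is non-empty. The subspace $V_{j-1}$ is rational, so it is the kernel of an integer matrix $P$. Introduce auxiliary phases:

$$g(\omega,t)=\sum_{a\in G}f_a(\omega)e^{\mathrm i(Pv(a))^\top t}.$$

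By (9), Section 4(iii) applies for each fixed $\omega$, with $b=4^{1-j}$ and $u^2\le4^{1-j}w_j\le4u_j^2$.

For $0\le p<q$, expand $\Lambda[|F_{j-1}|^2|g|^{2p}]$ and $\Lambda|g|^{2p+2}$ as sums over cells. Replacing $g$ by $g(\cdot,t)$ and averaging over $t$ deletes exactly the terms whose signed sum of vectors $v(a)$ lies outside $V_{j-1}$. By (8) and (6), these terms total at most $\eta$ in absolute value. This error is negligible, since $u_j,\sigma\ge1/M$. Section 4(iii) and (5) therefore give

$$\Lambda\big[(|F_{j-1}|^2+|g|^2)|g|^{2p}\big]\le C\,p!\,(Cu_j^2)^p\sigma^2\quad(0\le p<q),\tag{10}$$

as well as $\Lambda|g|^{2q}\le(Cqu_j^2)^q$.

By Markov's inequality, outside a set $\mathcal N$ of measure at most $2(J+1)e^{-2q}\le M^{-20}$, we have $|g'|\le Cu_j$ and $|g|\le C\sqrt q\,u_j$ at every level. This proves (c).

For $0\le y\le q/2$, Markov's inequality for a Poisson variable gives $e^y\le2\sum_{p<q}y^p/p!$. So for a large universal $C'$, (10) implies

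$$\Lambda\big[\mathbb 1_{\mathcal N^c}(|F_{j-1}|^2+|g|^2)e^{|g|^2/(C'u_j^2)}\big]\le C\sigma^2.$$

The same bound holds with $|g'|^2$ in front of the exponential. Where $|g'|\le|g|$, this is immediate. Elsewhere on $\mathcal N^c$ the exponential is bounded, and (5) applies. Since $|g+g'|^2\le2|g|^2+Cu_j^2$ on $\mathcal N^c$, we obtain (d). ∎

### 5.3 Proof of Theorem 2(a) for Function Values

We prove that, with probability at least $1-M^{-2}$,

$$\big|\,\|f\|_M-\|f\|\,\big|\le C\epsilon\quad\text{for all finite sums }f=\sum_{x\in S}c_xe_x\text{ with }c_x\in\mathbb C,\ \sum|c_x|\le1.\tag{11}$$

**Rounding.** Moving the points to $\mathcal X$ changes $f$ by at most $\min(2,\|\omega\|_1/W)$. The square of this function has mean at most $\eta$. Both its norms are thus at most $1/M$ with probability at least $1-M^{-3}$. So we may take $f\in\mathcal F(\mathcal X)$ and apply Lemma 6. We also work on the event of Section 4(v).

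**A finite chain.** For $j\le J$, put $\tau_j=2^{-j}q^{-1/2}\le u_j$. Apply Section 4(i) to $F_j\in\mathcal F(U)$, with $\nu=\Lambda_M$ and $s=32\cdot4^jq^2$. Define

$$G_j=(|\tilde F_j|-\tau_j)_+,\qquad G_{-1}=0.$$

By Lemma 6(b), $G_j$ belongs to a non-random family, indexed by $(j,r_j)$, of logarithmic size at most $Cr_jL+Csdq^3\le Cr_jL$. Moreover,

$$|F_j|-2\tau_j\le G_j\le|F_j|\tag{12}$$

holds at every sample point, and also outside a set $\mathcal N'\supset\mathcal N$ with $\Lambda(\mathcal N')\le M^{-19}$. In particular, $\|G_j\|\le2\sigma$.

Write $G_j^2-G_{j-1}^2=D_jH_j$, with $D_j=G_j-G_{j-1}$ and $H_j=G_j+G_{j-1}\le4$. Wherever (12) holds,

$$|D_j|\le|F_j-F_{j-1}|+4u_j.$$

Let $D_j'$ equal $D_j$ where $|D_j|\le(8C_1+4)\sqrt q\,u_j$, and zero elsewhere. For a large universal $C_3$, Lemma 6(d) yields

$$\Lambda\big[H_j^2e^{(D_j')^2/(C_3u_j)^2}\big]\le C\sigma^2.\tag{13}$$

On $\mathcal N'$ the exponential is at most $e^{q/20}\le eM$, so that set contributes at most $CM^{-18}$.

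**Truncated increments.** Let $\Theta\in[1/M,8]$ be the smallest power of two that is at least $\sigma+\max_j\|G_j\|_M$. Apply Section 4(iv) with

$$u=C_3u_j,\qquad x=C_4r_jL,\qquad\lambda=\pm\frac{\sqrt{x/M}}{u\Theta}.$$

Take a union bound over $j$, the integers $r_{j-1}\le r_j$, the value of $\Theta$, the sign, and all possible pairs $(G_{j-1},G_j)$. For a large universal $C_4$, the total failure probability is at most $M^{-3}$. Using (13), $\|H_j\|_M\le2\Theta$ and $u_j\sqrt{r_j}=\gamma_j$, we get

$$|(\Lambda_M-\Lambda)(D_j'H_j)|\le C\gamma_j\epsilon\Theta.\tag{14}$$

**Remainders.** By Lemma 6(c), $D_j=D_j'$ outside $\mathcal N'$. Hence $\Lambda|(D_j-D_j')H_j|\le CM^{-19}$.

At a sample point where $D_j\ne D_j'$, we have $|F_j-F_{j-1}|>8C_1\sqrt q\,u_j$ and $|D_j|\le2|F_j-F_{j-1}|$. Apply Section 4(v) to $(F_j-F_{j-1})/\gamma_j$, with $t=C_1\sqrt{q/r_j}\ge1/M$. It gives $\|D_j-D_j'\|_M\le C\gamma_j\epsilon$, so

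$$\Lambda_M|(D_j-D_j')H_j|\le C\gamma_j\epsilon\Theta.$$

**Summation.** Add these bounds and (14) over the levels. Since $\sum\gamma_j\le4$,

$$\big|\,\|G_j\|_M^2-\|G_j\|^2\,\big|\le C\epsilon\Theta\qquad(j\le J).\tag{15}$$

The definition of $\Theta$ now gives $\Theta\le C\sigma+C\sqrt{\epsilon\Theta}$, and therefore $\Theta\le C(\sigma+\epsilon)$.

For the last layer, $\sqrt q\,u_{J+1}\le\sqrt{q/M}\le C\epsilon$. By Lemma 6(c), Section 4(v) and (12), both norms of $|f|-G_J$ are at most $C\epsilon$. Thus (15) becomes

$$\big|\,\|G_J\|_M^2-\|G_J\|^2\,\big|\le C\epsilon(\|G_J\|+\epsilon).$$

This implies $|\,\|G_J\|_M-\|G_J\|\,|\le C\epsilon$, and (11) follows. ∎

### 5.4 Proof of Theorem 2(a) for Derivatives

Apply (11) to the closed $\pi nM$-neighbourhood $S'$ of $S$. For $M\ge M_0$, this at most doubles $\epsilon$. If the new value exceeds 1, then (11) is trivial.

We replace derivatives by differences using M. Riesz's interpolation formula. For $\Omega\ge1$, the triangle wave

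$$T(t)=\frac{8\Omega}{\pi^2}\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^2}\sin\frac{(2m+1)\pi t}{2\Omega}$$

equals $t$ on $[-\Omega,\Omega]$ and satisfies $|T(t)|\le|t|$. Its coefficients have absolute sum $\Omega$. Its truncation $T_M$ to $m<M$ has frequencies at most $\pi M$, and $|T-T_M|\le\Omega/M$.

In $h_{\mathbf a}$, replace each $\omega^{\mathbf p}$ by $\prod_iT_M(\omega_i)^{p_i}$. The result is $\Omega^n$ times a function covered by (11) on $S'$. With $\psi_i(\omega)=|\omega_i|^n\mathbb 1_{|\omega_i|>\Omega}$,

$$\Big|\omega^{\mathbf p}-\prod_iT_M(\omega_i)^{p_i}\Big|\le\frac{n\Omega^n}M+2\sum_{i:\,p_i>0}\psi_i(\omega).$$

By Lemma 1 and the triangle inequality, simultaneously for all $\Omega\ge1$,

$$\Delta_n(S)\le C(n+1)\Big[\epsilon\Omega^n+\max_i\big(\|\psi_i\|+\|\psi_i\|_M\big)\Big].$$

Choose $\Omega=\max_i[Q_{i,\Lambda}(\epsilon^2)\vee Q_{i,\Lambda_M}(\epsilon^2)]$. Each of the two terms in the bracket is then at most $\mathcal T_n(\Lambda,\epsilon)+\mathcal T_n(\Lambda_M,\epsilon)$. ∎

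### 5.5 Proof of Theorem 2(b)

Let $N_0=\lfloor d\log R/(4\log6)\rfloor$. Since $d\log R\le L\le3d\log R$, we have $L/24\le N_0\le L$. Fix a coordinate $i$, and select the $N_0$ frequencies whose $i$-th coordinates are largest in absolute value.

The grid $S\cap\sqrt R\,\mathbb Z^d$ has at least $R^{d/2}$ points. Divide the circle into six equal arcs. By the pigeonhole principle, there is a set $Y$ of at least $R^{d/2}6^{-N_0}\ge R^{d/4}$ grid points such that, for each selected $\omega_m$, the values $e_x(\omega_m)$, $x\in Y$, lie in one arc.

The average $h=(\#Y)^{-1}\sum_{x\in Y}e_x$ then has modulus at least $1/2$ at the selected frequencies. On the other hand, Assumptions 1–2 and Hölder's inequality give

$$\|h\|^2\le R^{-d/4}+C_kR^{-\kappa/2},\qquad\|\omega_i^nh\|^2\le C_k\|h\|^{2\kappa/(2n+\kappa)}.$$

Both quantities are at most $M^{-2}$ for $M\ge M_0$.

Use $h$ and $(\mathrm i\omega_i)^nh$ in (2), and maximize over $i$. Since quantiles are non-increasing,

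$$\Delta_n(S)+\frac1M\ge\frac1{2\sqrt2}\,\mathcal T_n\big(\Lambda_M,\sqrt{N_0/M}\big)\ge\frac1{15}\,\mathcal T_n(\Lambda_M,\epsilon).$$

The term $1/M$ is absorbed because $\mathcal T_n(\Lambda_M,\epsilon)\ge M^{-1/2}$. ∎

### 5.6 Proofs of Remark 3(i) and Corollary 4

**Inequality (3).** With $t=Q_{i,\Lambda}(\epsilon^2)$,

$$\int_0^{\epsilon^2}Q_{i,\Lambda_M}^{2n}\le\epsilon^2t^{2n}+\Lambda_M\big[|\omega_i|^{2n}\mathbb 1_{|\omega_i|>t}\big].$$

Taking expectations and summing over $i$ gives the upper bound.

For the lower bound, represent $1\vee|\omega_{m,i}|$ as $Q_{i,\Lambda}(U_m)$ with independent uniform $U_m$. Let $I=\{m:U_m\le\epsilon^2/4\}$. Given any one $U_m$, Markov's inequality gives $\#I\le L$ with probability at least $1/2$. Hence

$$\mathbb E\,\mathcal T_n(\Lambda_M,\epsilon)^2\ge\frac12\int_0^{\epsilon^2/4}Q_{i,\Lambda}^{2n}\ge\frac18\int_0^{\epsilon^2}Q_{i,\Lambda}^{2n}.$$

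**Inequality (4).** Choose $i$ maximizing $t=Q_{i,\Lambda}(2\epsilon^2)$. The case $t=1$ is trivial. Otherwise $\Lambda(|\omega_i|\ge t)\ge2\epsilon^2$, and Chernoff's bound gives $\Lambda_M(|\omega_i|\ge t)>\epsilon^2$ with the stated probability.

**Corollary 4, (a) implies (b).** By the strong law, $\Lambda_Me^{c\|\omega\|_2^\alpha}$ is almost surely bounded. Markov's inequality then bounds the quantiles of $\Lambda$ and $\Lambda_M$ by a multiple of $\log^{1/\alpha}(e/u)$, uniformly in $M$. Integrate this bound, and apply Theorem 2(a) and the Borel–Cantelli lemma.

**Corollary 4, (b) implies (a).** Take $S_M=[0,e^{\sqrt M}]^d$, so that $\epsilon_M^2\sim d/\sqrt M$. Theorem 2(b), (4) and the Borel–Cantelli lemma give $Q_{i,\Lambda}(2\epsilon_M^2)=O(\log^{1/\alpha}M)$. By monotonicity, $Q_{i,\Lambda}(u)=O(\log^{1/\alpha}(1/u))$ as $u\to0$, for every $i$. This is the Orlicz condition. ∎

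### 5.7 Proof of Proposition 5

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$. Put $P_0=1$ and $P_i=100i^2P_{i-1}$. Let $\Lambda$ be the symmetrized law of $\omega=\pi\sum_i\xi_i/P_i$. Symmetrization does not affect (2), since $|h_{\mathbf a}|$ is even.

We have $e^{\mathrm i\omega P_i}=(-1)^{\xi_i}(1+2b_i)$ with $|2b_i|\le1/(25(i+1)^2)$. For $v\in\{0,1\}^r$ and $x_v=\sum_iv_iP_i\in S:=[0,2P_r]$, it follows that

$$e_{x_v}(\omega)=(-1)^{v\cdot\xi}\prod_{i\le r}\big(1+b_i-b_i(-1)^{v_i}\big).$$

For real $z$, put $h_z=\sum_vz_ve_{x_v}$ and $g_z(\xi)=\sum_vz_v(-1)^{v\cdot\xi}$. Expanding the product expresses $h_z-g_z$ as a combination of the translates $g_z(\cdot+y)$, $y\in\mathbb F_2^r$. The supremum norms of the coefficients sum to at most $\prod_i(1+\sup|2b_i|)-1\le1/5$. Thus, in either of our two norms,

$$\|h_z-g_z\|\le\tfrac15\max_y\|g_z(\cdot+y)\|.\tag{16}$$

Take $r=j^7$ and $M=\lfloor c'2^jjr\rfloor$, with $c'>0$ small and $j\to\infty$. A sample of Poisson size with mean $2M$ contains our $M$ samples with probability $1-o(1)$. It selects each element of $\mathbb F_2^r$ independently with probability at most $2M/2^r$. By Theorem 8, with probability $1-o(1)$ there is a $z$ with

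$$\|z\|_1=1,\qquad\|z\|_2\ge2^{-j/2},\qquad\|g_z\|_M=0.$$

Let $\Gamma=\max_y\|g_z(\cdot+y)\|_M$. Translating $g_z$ only changes signs in $z$, and every translate has $L^2(\Lambda)$-norm $\|z\|_2$. Apply (16) and (2) to the maximizing translate and to $g_z$ itself:

$$\tfrac45\Gamma\le\tfrac65\|z\|_2+\Delta_0(S),\qquad\tfrac45\|z\|_2-\Delta_0(S)\le\tfrac15\Gamma.$$

Hence $\Delta_0(S)\ge\frac25\,2^{-j/2}$. Finally, $\log M\asymp j$ and $\log|S|\le Cr\log j$, so $\epsilon^2\le C2^{-j}(\log j)/j$. ∎

### 5.8 Proof of the Properties in Section 4

**Property (i).** The function $f$ is a convex combination of atoms. Sample $s$ atoms from this combination. By Hoeffding's inequality for the real and imaginary parts, the error at a fixed $\omega$ exceeds $\tau$ with probability at most $4e^{-s\tau^2/16}\le4M^{-40}$. Integrate against $\Lambda+\nu$.

**Property (ii).** Put $s=\lceil2\sqrt{q/\beta}\rceil$, so that $s\ge2q$ and $\beta s^2\le9q$. Draw $X_1,\dots,X_s$ independently, choosing $a$ with probability $w(a)$ and giving it a random sign. With the remaining probability the draw is void.

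Call an index *dependent* if its draw lies in $\langle B\rangle$, where $B$ is the set of earlier non-void draws. Given the past, this has probability at most $\beta s$. So the set $\mathcal D$ of dependent indices satisfies $\mathbb E2^{\#\mathcal D}\le(1+\beta s)^s\le e^{9q}$.

Call a $2q$-subset of $[s]$ *good* if its draws are non-void and their sum has maximum norm at most $q$. The largest index in the symmetric difference of two distinct good sets is dependent. There are therefore at most $2^{\#\mathcal D}$ good sets.

A fixed subset is good with probability at least $4^{-q}$ times the sum in (ii). That sum is thus at most

$$4^qe^{9q}\binom s{2q}^{-1}\le4^qe^{9q}(2q/s)^{2q}\le(4e^9q\beta)^q.$$

**Property (iii).** We first choose a metric. On positive definite matrices, consider

$$\Phi(\Sigma)=\sum_aw_a\log(v_a^\top\Sigma v_a)-2b\log\det\Sigma+\operatorname{tr}\Sigma.$$

Take a minimizing sequence, with eigenvalues $\lambda_1\le\dots\le\lambda_r$. After passing to a subsequence, its eigenvectors converge to an orthonormal basis $y_1,\dots,y_r$.

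Let $i(a)$ be the largest index with $v_a^\top y_i\ne0$. Along the sequence, $\log(v_a^\top\Sigma v_a)\ge\log\lambda_{i(a)}-O(1)$. The hypothesis gives $\sum_{i(a)\le i}w_a\le bi$. Summation by parts then yields

$$\Phi(\Sigma)\ge\sum_i\big[-b(\log(1/\lambda_i))_+-2b\log\lambda_i+\lambda_i\big]-O(1).$$

Each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\infty$. So a minimizer $\Sigma$ exists. With $\theta_a=v_a^\top\Sigma v_a$, its stationarity equation is

$$\sum_a\frac{w_a}{\theta_a}\,\Sigma^{1/2}v_av_a^\top\Sigma^{1/2}=2bI-\Sigma\preceq2bI.\tag{17}$$

Now run the heat flow in this metric:

$$g_s(t)=\sum_ac_ae^{-s\theta_a/2}e^{\mathrm iv_a^\top t},\qquad V(s)=2b\sum_aw_ae^{-s\theta_a}.$$

Then $\partial_sg_s=\frac12\operatorname{div}(\Sigma\nabla g_s)$ and $V(0)=2u^2$. By Cauchy–Schwarz and (17), at every point,

$$\|\Sigma^{1/2}\nabla g_s\|_2^2\le2b\sum_aw_a\theta_ae^{-s\theta_a}=-V'(s).$$

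Let $m_p(s)=\int|g_s|^{2p}$. The Hessian of $|z|^{2p}$ on $\mathbb R^2$ has norm $2p(2p-1)|z|^{2p-2}$. Integrating by parts and using $m_p(\infty)=0$ gives

$$m_p(s)\le p(2p-1)\int_s^\infty m_{p-1}(y)\,(-V'(y))\,\mathrm dy.$$

For $p=1$ this is $m_1(0)\le2u^2$. Since $m_1$ is non-increasing, induction on $p$ gives

$$m_p(s)\le m_1(0)V(s)^{p-1}\prod_{i=2}^p\frac{i(2i-1)}{i-1}\le m_1(0)\big(4pV(s)\big)^{p-1}.$$

**Property (iv).** Put $y=\lambda DH$, $h=|\lambda uH|$ and $z=|D|/u$, so that $|y|=hz$. Using $1-e^{-h^2}\le h$ and $hz-h^2\le z^2/4$,

$$e^{y-h^2}\le(1+y)e^{-h^2}+\tfrac12h^2z^2e^{hz-h^2}\le1+y+2h^2e^{z^2}.$$

Take expectations, multiply over the $M$ samples, and apply Markov's inequality.

**Property (v).** Generate the sample as a uniformly random $M$-subset of a *pool* of $M^7$ independent draws.

*Large values in the pool.* We claim that, with probability at least $1-M^{-4}$, every admissible pair $(f,t)$ and every dyadic $\theta\in[4t,1]$ satisfy $|f|>\theta/2$ at no more than $M^5$ pool points.

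Apply (i) with $\tau=1/(4M)$ and the empirical measure of the pool. Those pool points lie in $\{|\tilde f|>3\theta/8\}$, a set of $\Lambda$-measure at most $2M^{-20}$. This set belongs to a non-random family of at most $e^{M^4}$ sets. A fixed set of such measure contains $M^5$ pool points with probability at most $(2M^{-13})^{M^5}$. A union bound proves the claim.

*Compression.* Write $f$ as the mean of a distribution $\pi^*$ on the atoms. Start from the uniform distribution $\pi$, and let $g$ denote its current mean. Run stages $j=0,\dots,\lfloor\log_2M\rfloor$, with $\beta_j=2^{-j}/8$.

At stage $j$, look for a pool point $\omega$ and $\zeta\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}[\zeta(f-g)(\omega)]>\beta_j$. If there is one, multiply the weight of each atom $\phi$ by $\exp(\beta_j\operatorname{Re}[\zeta\phi(\omega)]/4)$, renormalize, and repeat.

By Hoeffding's lemma, an update decreases $\mathrm{KL}(\pi^*\|\pi)$ by at least $\beta_j^2/8$. If $N_j$ counts all updates up to the end of stage $j$, then

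$$\sum_j4^{-j}N_j\le C\log\#\mathcal X.\tag{18}$$

At the end of stage $j$ we have $|f-g|<2^{-j}/4$ on the pool. So the set $Z_j$ of pool points where $|g|>\frac34\,2^{-j}$ contains $\{|f|>2^{-j}\}$ and is contained in $\{|f|>2^{-j-1}\}$. By the claim, $\#Z_j\le M^5$ whenever $2^{-j}\ge4t$.

*Subsampling.* Given the pool, $Z_j$ is determined by $j$ and the list of updates. At most $M^{8(N+1)}$ sets arise from lists of length $N$. A fixed set of at most $M^5$ pool points contains $h$ or more sample points with probability at most $M^{-h}$.

Taking $h=12(N+1)$ and summing over $N$, we find that with probability at least $1-2M^{-4}$, every such $Z_j$ contains at most $12(N_j+1)$ sample points. By (18),

$$M\|f\mathbb 1_{|f|>8t}\|_M^2\le\sum_{j:\,2^{-j}\ge4t}4^{1-j}\cdot12(N_j+1)\le C\log\#\mathcal X.\qquad∎$$

### 5.9 External Statements

**Theorem 7 (Zhou, 2008)** *If $k$ is $2n$ times continuously differentiable and $|\mathbf p|\le n$, then $f\mapsto\partial^{\mathbf p}f(x)$ is a bounded functional on $\mathcal H_k$, represented by $\partial_x^{\mathbf p}k(x,\cdot)$.*

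**Theorem 8 (Błasiok et al., 2019, Theorem 3.1)** *There is $c>0$ with the following property. Suppose $\min(j,r-j)\ge12\log_2r$, and keep each row of the $2^r\times2^r$ Walsh–Hadamard matrix independently with a common probability at most $c\,2^{j-r}j(r-j)$. With probability $1-o(1)$ as $r\to\infty$, the resulting matrix has a non-zero $2^j$-sparse vector in its kernel.*
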